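# On the nonelementary level of exactness of copositive and sum-of-squares hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer asked whether general quadratic constraints can be admitted in his completely positive model, and when one can bound the level at which Parrilo's approximations become exact. We show that, once general quadratic equations are admitted, this level has no elementary bound, even among the instances for which it is finite. For every $k$ we construct a quadratic program over the simplex with $O(k)$ variables, $O(k)$ quadratic equations and rational data of polynomial length. Its Parrilo–Schmüdgen hierarchy is exact at a finite level, but only beyond a tower of $k$ twos. The same growth occurs for Lasserre's hierarchy with a quartic objective over a ball, cube or simplex, and for the least $r$ such that $\|x\|^{2r}$ times a nonnegative quartic form is a sum of squares. In each setting, the existence of a finite level cannot be decided in elementary time.

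**Mathematics Subject Classification** 90C20 · 90C22 · 90C23 · 14P10 · 68Q17

## 1 Introduction

Burer [4] proved that a quadratic program with linear constraints and binary and continuous variables can be written as a linear program over the completely positive cone. Replacing this cone by the duals of Parrilo's cones $\mathcal K^r$ [20] gives a hierarchy of semidefinite relaxations. Two of the questions that close [4] concern the reach of this method. One asks whether more general quadratic constraints can be included. The other asks when one can bound the level $r$ at which the relaxation becomes exact.

General quadratic equations can be included by imposing their polynomial multiples as linear constraints. The resulting hierarchy converges by Schmüdgen's theorem [28]. Hierarchies of this kind are often exact at a finite level, for example on binary problems [12] and on generic problems [19]. It is known that the level cannot be bounded by the number of variables and the degree alone [8, 27]. This leaves open whether it can be bounded by the length of the input, with a fixed number of exponentials. Bounds of that type hold for ideal membership and for Hilbert's seventeenth problem [16].

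How high can the first exact level be? In Sect. 2, we show that it can exceed a tower of exponentials whose height is linear in the number of variables. The obstruction lies in the multipliers of the equations: their degree must be this large even if nonnegativity on the simplex is tested exactly. In Sect. 3, we remove the equations at the price of a quartic objective. We also show that Hilbert's seventeenth problem has no elementary degree bound when denominators must be positive definite. Sect. 4 compares these results with earlier work. Sect. 5 proves that finite convergence cannot be decided in elementary time, and Sect. 6 lists some open questions.

All of our results are lower bounds. The hard instances have either general quadratic equations or a quartic objective, so they lie outside the class of linearly constrained quadratic programs treated in [4].

### 1.1 Definitions and notation

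Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. A bound is *elementary* if it is at most a fixed number of iterated exponentials of the input length. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\delta^+,\delta^-\ge0$ for the positive and negative parts of a vector $\delta$. Parrilo's cone $\mathcal K_n^r$ consists of the symmetric $n\times n$ matrices $M$ for which $\|x\|^{2r}\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares.

Consider minimizing a polynomial $f$ subject to equations $g_j=0$ and inequalities $\gamma\ge0$ for $\gamma\in\Gamma$, where $1\in\Gamma$. The *relaxation of degree $D$* with *weights* $\Gamma$ is

$$
\inf\{L(f):\ L(1)=1,\ \ L(\gamma\phi^2)\ge0,\ \ L(\phi g_j)=0\}. \tag{1}
$$

Here $L$ is a linear functional on the polynomials of degree at most $D$. The constraints range over all $\gamma$, $j$ and polynomials $\phi$ for which they are defined. The relaxation is *exact* if its value is the minimum of the original problem. In *Lasserre's hierarchy* [11], the weights are $1$ and the given inequality constraints. In *Schmüdgen's hierarchy*, their products are included as well.

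We use Putinar's theorem [22]. Suppose that, for some constant $R$, the polynomial $R-\|x\|^2$ has the form $\sum_\gamma\gamma\sigma_\gamma+\sum_j\phi_jg_j$, where the $\sigma_\gamma$ are sums of squares. Then every polynomial that is positive on the feasible set has this form. The hypothesis holds for a ball, for a sphere, and for a cube or simplex described by its facets.

## 2 The problem and its level of exactness

We study

$$
\begin{aligned}
\min\quad & f_0(x)\\
\text{s.t.}\quad & e^Tx=1,\quad x\ge0,\\
& f_j(x)=0\quad \forall j=1,\dots,m,
\end{aligned}\tag{Q}
$$

where $x\in\mathbb R^n$ and all $f_j$ have degree at most two. Bounded instances of the problem in [4] take this form after scaling and adding a slack variable.

Let $(Q_r)$ be the relaxation (1) of degree $r+2$ whose weights are all monomials in $x$. For $m=0$, this is optimization over $(\mathcal K_n^r)^*$; see [6] for the equivalence of Parrilo's and Schmüdgen's certificates on the simplex. In general, $(Q_r)$ combines an approximation of the cone with valid linear constraints, in the spirit of [4, Sect. 5].

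**Theorem 2.1** *For every $k\ge1$, there is an instance of (Q) with $O(k)$ variables and equations, whose rational data are computable in time polynomial in $k$, such that:*

*(i) $(Q_r)$ is exact for some finite $r$;*

*(ii) $(Q_r)$ is not exact for any $r\le\operatorname{tow}(k)$;*

*(iii) there are polynomials $\lambda_j$ such that $f_0-\operatorname{opt}(Q)+\sum_j\lambda_jf_j\ge0$ on the simplex, and every such family has a member of degree greater than $\operatorname{tow}(k)$.*

The proof reads the exponents of the multipliers as the counters of a program. A $2\times2$ semidefinite constraint acts on exponents like a fair bet, and repeated double-or-nothing bets exponentiate. The difficulty is that a certificate may also bet where we do not want it to. A concave potential will rule out these unwanted bets, so that the exponentiation can be nested.

### 2.1 Counter programs

A *program* has $d$ counters, finitely many states including a start state $p_0$, and finitely many instructions of two kinds.

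- A *move* leads from a state $p$ to a state $q$ and carries vectors $\alpha,\beta\in\mathbb N^d$. It requires the counter vector to satisfy $c\ge\alpha$. Its nominal result is $\hat c=c-\alpha+\beta$.
- A *toss* leads from a state $p$ to two distinct states $q'$ and $q''$. Its nominal result is $\hat c=c$.

The *size* of a program is its total number of counters, states and instructions. We need a strict and a relaxed notion of running forever.

A *strategy* is a finite set of configurations $(p,c)$, with $c\in\mathbb N^d$, that contains $(p_0,0)$. Each configuration is assigned one instruction leaving $p$, together with successors in the set.

- For a move, $c\ge\alpha$ and the successor is $(q,\hat c)$.
- For a toss, the successors are $(q',c')$ and $(q'',c'')$, where $c'+c''=2c$. For each toss, the maps $c\mapsto c'$ and $c\mapsto c''$ must be injective.

A *chain* is a finite Markov chain whose nodes are all reachable from an initial node. Each node carries an instruction and a *label* $c\in\mathbb R^d_+$. The state of a node is the source of its instruction. The initial node has state $p_0$ and label $0$. At a move, $c\ge\alpha$ and the next state is $q$. At a toss, the next state is $q'$ or $q''$, each with probability $1/2$. At every node,

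$$
\mathbb E[c_{\rm next}]\le\hat c. \tag{2}
$$

Thus a chain may bet or discard counters at every step.

A program $\mathcal P'$ *simulates* $\mathcal P$ if its counters include those of $\mathcal P$ and the following hold:

- If $\mathcal P$ has a strategy, then so does $\mathcal P'$.
- Every chain of $\mathcal P'$ yields a chain of $\mathcal P$ whose labels are restrictions of labels of the first chain.

Simulation is transitive.

A move is *small* if $\|\alpha+\beta\|_1\le5$. A program has *scale* $B$ if each move is either small or is designated *large* and satisfies $(\alpha,\beta)=(B\delta^-,B\delta^+)$, where $\delta\in\mathbb Z^d$ and $\|\delta\|_1\le3$. A large move is described by $\delta$ alone.

**Proposition 2.2** *A program of size $s$ and scale $\operatorname{tow}(k)$ is simulated by a program of size $O(s+k)$ whose moves are all small. The latter is computable in time polynomial in $s+k$.*

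The proof passes through *register programs of range $B$*. Such a program has small moves, tosses, and at most three registers. The registers take values in $\{0,\dots,B\}$ and start at $0$. Each state is either *open* or *closed*, the start state is closed, and moves and tosses join states of the same kind. There are also the following register instructions.

- Between open states, one may increment a register if it is below $B$, decrement it if it is positive, test that it equals $0$, or test that it equals $B$.
- The instruction *open* leads from a closed state to an open state.
- The instruction *close* leads from an open state to a closed state and requires all registers to be $0$.

We regard a register program as an ordinary program by including the register values in the state. Each enabled register instruction then becomes a move with $\alpha=\beta=0$. In particular, a chain cannot bet on registers.

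Consider the directed graph of instructions between open states, without the register values. We call the program *orderly* if every strongly connected component containing a cycle has a register that is incremented on each of its cycles and never decremented in the component, or the same with increments and decrements exchanged.

**Lemma 2.3** *A program of scale $2^B$ with $\ell$ large moves is simulated by an orderly register program of range $B$ with seven register instructions. The size increases by $O(\ell+1)$.*

*Proof* Let the $j$-th large move lead from $p_j$ to $q_j$ and add $2^B\delta_j$. Declare all old states closed. Introduce one register and new counters $\tau_1,\dots,\tau_\ell$. Replace the $j$-th large move by a *call*, which adds $1$ to $\tau_j$ and enters the following shared routine at $L_0$.

| State | Available instructions |
|---|---|
| $L_0$ | for any $j$ with $\tau_j\ge1$, add $\delta_j$ and go to $L_0'$ |
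| $L_0'$ | open and go to $L_1$ |
| $L_1$ | toss between $L_1'$ and $L_2$; or test for $B$ and go to $L_3$ |
| $L_1'$ | increment and go to $L_1$ |
| $L_2$ | decrement and stay; or close and go to $L_0$ |
| $L_3$ | decrement and stay; or close and go to $L_4$ |
| $L_4$ | for any $j$, subtract $1$ from $\tau_j$ and go to $q_j$ |

All new moves are small. The components of open states are $\{L_1,L_1'\}$, $\{L_2\}$ and $\{L_3\}$, so the program is orderly.

Suppose a strategy uses the $j$-th large move at $c$. Inside the routine, let $\tau_j=1$, and toss whenever the register value $z$ at $L_1$ is below $B$. Give the old counters the following values:

- $c$ at $L_0$ and $L_2$;
- $c+2^z\delta_j$ at $L_0'$ and $L_1$;
- $c+2^{z+1}\delta_j$ at $L_1'$;
- $c+2^B\delta_j$ at $L_3$ and $L_4$.

These vectors lie between $c$ and $c+2^B\delta_j$, so they are nonnegative. Each toss is fair. A configuration inside the routine determines $j$, $z$ and $c$, which gives the required injectivity. We have obtained a strategy.

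Conversely, consider a chain, and a node with an old state at which $\tau=0$. If its instruction is not a call, then (2) gives $\tau=0$ at the next node.

Suppose it is the $j$-th call, with old counters $c$. The other counters $\tau_i$ remain zero, so only the $j$-th moves can be used at $L_0$ and $L_4$. The remaining choices are also forced. In particular, the toss cannot be used when the register equals $B$, because no instruction would then be available at $L_1'$.

Each round starting at $L_0$ therefore reaches $L_4$ with probability $2^{-B}$, and otherwise returns to $L_0$. The expected number of rounds is $2^B$. Summing (2) up to the return to $q_j$, which takes finite expected time, gives

$$
\mathbb E[c_{\rm return}]\le c+2^B\delta_j,\qquad \mathbb E[\tau_{\rm return}]\le0.
$$

Since labels are nonnegative, $c\ge2^B\delta_j^-$, and $\tau=0$ on return. By induction along paths, this analysis applies to every call. Observing the chain only at old states gives a chain of the original program. □

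The next lemma replaces each register by counters on which no bet can be afforded.

**Lemma 2.4** *An orderly register program of range $B$ with $\ell$ register instructions is simulated by a program of scale $B$ with at most $2\ell$ large moves. The size increases by $O(\ell+1)$.*

*Proof* For each register introduce counters $z,y,\bar z,\bar y,w$. Replace each register instruction from $p$ to $q$ as follows, using fresh intermediate states. Brackets list the changes made by a move.

- *Increment:* go to $U$ with $[\bar z-1,\,y+1,\,w+1]$; loop at $U$ with $[z-1,\,y+1,\,w+2]$; go to $U'$; loop at $U'$ with $[y-1,\,z+1]$; go to $q$.
- *Decrement:* go to $V$ with $[z-1,\,\bar y+1,\,w+1]$; loop at $V$ with $[\bar z-1,\,\bar y+1,\,w+2]$; go to $V'$ with $[w-2B]$; loop at $V'$ with $[\bar y-1,\,\bar z+1]$; go to $q$.
- *Test for $0$:* go to $T_0$ with $[\bar z-B]$; go to $q$ with $[\bar z+B]$.
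- *Test for $B$:* go to $T_B$ with $[z-B]$; go to $q$ with $[z+B]$.
- *Open* and *close:* in one move, respectively add $B$ to or subtract $B$ from the counter $\bar z$ of every register.

Given a strategy, represent the register value $\zeta$ at an open state by

$$
z=\zeta,\qquad \bar z=B-\zeta,\qquad w=\zeta^2,\qquad y=\bar y=0.
$$

At closed states, let all five counters be zero. Running each loop as long as possible preserves this representation and gives a strategy.

Now consider any chain of the new program. For each register, define the following functions of the state and the counters:

$$
\begin{aligned}
\zeta&=z+y+B\,\mathbf 1_{T_B},\\
\bar\zeta&=\bar z+\bar y+B\,\mathbf 1_{T_0}+B\,\mathbf 1_{\rm closed},\\
\Phi&=w-\zeta^2+2z\,\mathbf 1_U+(2\bar z-2B)\,\mathbf 1_V .
\end{aligned}
$$

The indicators of intermediate states refer to the instructions acting on this register. Nominally, the first move of an increment changes $(\zeta,\bar\zeta)$ by $(1,-1)$, and the first move of a decrement changes it by $(-1,1)$. Every other instruction preserves both functions. The source and targets of a toss have the same indicators. Hence, by (2), the expected next values of $\zeta$ and $\bar\zeta$ are at most their nominal values.

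Call a function $\psi$ on the nodes *superharmonic* if $\mathbb E[\psi_{\rm next}]\le\psi$. Every successor of a minimizer of such a function is again a minimizer. In particular, a function that is superharmonic on a recurrent class is constant there, and the inequality is nowhere strict on that class.

*Step 1: every recurrent class contains a node with a closed state.* A class containing no old state would consist of repetitions of a single loop. The counter decreased by that loop would be strictly superharmonic, which is impossible.

Suppose instead that a class contains old states, all of them open. It then traces closed walks in one strongly connected component of the register program. By orderliness, some $\bar\zeta$ or $\zeta$ is superharmonic on the class and strictly so at some node. This is again impossible.

We obtain the following principle:

$(*)$ If $\psi$ is superharmonic, nonnegative at closed states, and zero at the initial node, then $\psi\equiv0$.

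Indeed, its minimizers include a recurrent class, so its minimum is nonnegative. The initial node is therefore a minimizer, and every node is reachable from it.

*Step 2: the range is preserved.* Applying $(*)$ to $\zeta+\bar\zeta-B$ gives

$$
\zeta+\bar\zeta\equiv B. \tag{3}
$$

Consequently, the expected next value of $\zeta$ equals its nominal value. Moreover, $0\le\zeta\le B$ everywhere, $\zeta=0$ at $T_0$ and at closed states, and $\zeta=B$ at $T_B$.

*Step 3: there are no bets on $\zeta$.* Using (3), the nominal change of $\Phi$ is

$$
-2y\ \text{ on }p\to U,\qquad -2z\ \text{ on }U\to U',\qquad
-2\bar y\ \text{ on }p\to V,\qquad -2\bar z\ \text{ on }V\to V'.
$$

It is zero on all other instructions. In each state, $\Phi+\zeta^2$ is an affine, nondecreasing function of the counters. Therefore (2) and Step 2 give

$$
\mathbb E[\Phi_{\rm next}]\le\Phi-\operatorname{Var}(\zeta_{\rm next}).
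$$

At closed states $\Phi=w\ge0$, and initially $\Phi=0$. By $(*)$, we have $\Phi\equiv0$, so every variance vanishes.

Thus $\zeta$ always takes its nominal value. By Step 2, it obeys the range restrictions and the tests of a register. The old counters do not increase in expectation inside the replacement routines. Observing the chain only at old states, with register values $\zeta$, gives a chain of the register program. □

Together, the two lemmas reduce the scale from $2^B$ to $B$ and leave at most $14$ large moves. Apply them $k$ times. The first round increases the size by $O(s)$, and every later round by $O(1)$. The constructions use $B$ only as a symbol, and at scale $1$ all moves are small. This proves Proposition 2.2.

### 2.2 From programs to matrix inequalities

Fix a program whose moves are small, and introduce variables $t=(t_1,\dots,t_d)$. Assign an unknown $h_i$ to each move $i$, and unknowns $h_i,h_i',h_i''$ to each toss $i$. With one further quantity $u$, define for each state $p$

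$$
\begin{aligned}
\operatorname{out}_p&=\sum_{\text{moves }i\text{ from }p}t^{2\alpha_i}h_i+\sum_{\text{tosses }i\text{ from }p}h_i,\\
\operatorname{in}_p&=u\,\mathbf 1_{p=p_0}+\sum_{\text{moves }i\text{ to }p}t^{2\beta_i}h_i
+\sum_{i:\,q_i'=p}h_i'+\sum_{i:\,q_i''=p}h_i''.
\end{aligned}
$$

Let $K$ be one more than the number of instructions. Consider the system

$$
h_i\ge0\ \ (\text{moves}),\qquad
\begin{pmatrix}h_i'&h_i\\h_i&h_i''\end{pmatrix}\succeq0\ \ (\text{tosses}),\qquad
K\operatorname{out}_p-\operatorname{in}_p\ge0\ \ (\text{states}).
$$

After renumbering the unknowns, this is one block-diagonal inequality

$$
uG_0+\sum_ih_iG_i(t)\succeq0. \tag{4}
$$

The matrix $G_0$ is constant. Each other $G_i$ has $O(1)$ nonzero terms, all of degree at most $10$. It also has an entry equal to $1$, so it is nonzero for every $t$.

**Lemma 2.5** *(i) If the program has a strategy, then (4) has a solution with $u=1$ in which each $h_i$ is a finite sum of distinct monomials $t^{2c}$, and $\xi^T(G_0+\sum_ih_iG_i)\xi$ is a sum of squares in $(t,\xi)$.*

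*(ii) Suppose polynomials $u,h_i$ satisfy (4) near $t=0$, with $u(0)>0$ and $\deg h_i\le D$. Then the program has a chain whose labels have entries at most $D/2+5$.*

*Proof* (i) For a move $i$, let $h_i$ be the sum of $t^{2(c-\alpha_i)}$ over the configurations that use it. For a toss, let its block be the sum of

$$
\begin{pmatrix}t^{c'}\\t^{c''}\end{pmatrix}\begin{pmatrix}t^{c'}\\t^{c''}\end{pmatrix}^T
$$

over the configurations that use it. Then $\operatorname{out}_p$ is the sum of $t^{2c}$ over all configurations $(p,c)$ of the strategy. Each of the at most $K$ terms of $\operatorname{in}_p$ is a sum of distinct monomials from this list. Hence $K\operatorname{out}_p-\operatorname{in}_p$ is a nonnegative combination of squared monomials.

(ii) We first record a fact about Newton polyhedra. Let $A\subset\mathbb R^d_+$ be finite, and write $|t|^a=\prod_l|t_l|^{a_l}$. Suppose a polynomial $\phi$ satisfies $|\phi(t)|\le C\sum_{c\in A}|t|^{2c}$ near $0$. Then

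$$
2a\in\operatorname{supp}\phi\quad\Longrightarrow\quad a\in\operatorname{Conv}(A)+\mathbb R^d_+. \tag{5}
$$

Otherwise, separation and a small perturbation give $\omega>0$ with $\omega^Ta<\omega^Tc$ for all $c\in A$. Along the curve $t_l=\theta_l\varepsilon^{\omega_l}$, with $\theta$ generic, $\phi$ has order at most $2\omega^Ta$ in $\varepsilon$. This contradicts the bound as $\varepsilon\downarrow0$.

Now create the following nodes.

- For each move $i$ and each $2a\in\operatorname{supp}h_i$, create a node with instruction $i$ and label $\alpha_i+a$.
- For each toss $i$, each $2a'\in\operatorname{supp}h_i'$ and each $2a''\in\operatorname{supp}h_i''$, create a node with instruction $i$ and label $(a'+a'')/2$.

Let $A_p$ be the set of labels at state $p$. Since $|h_i|\le\sqrt{h_i'h_i''}$ for a toss, we have $|\operatorname{out}_p|\le C\sum_{c\in A_p}|t|^{2c}$ near $0$. Each term of $\operatorname{in}_p$ lies between $0$ and $K\operatorname{out}_p$. Thus (5) applies to each such term, with $A=A_p$.

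At a move to $q$, the vector $\hat c=\beta_i+a$ therefore dominates a convex combination of labels at $q$. Use its coefficients as transition probabilities. At a toss, $a'$ and $a''$ dominate convex combinations of labels at $q'$ and $q''$, respectively. Use each combination with probability $1/2$. In both cases (2) holds.

Finally, $u(0)>0$ gives $0\in\operatorname{Conv}(A_{p_0})+\mathbb R^d_+$. Some node at $p_0$ therefore has label $0$, and the nodes reachable from it form the required chain. □

### 2.3 From matrix inequalities to quadratic equations

We now make the unknowns of (4) into Lagrange multipliers.

**Proposition 2.6** *Let $\mathcal P$ be a program of size $s$ whose moves are small. In polynomial time one can compute an integer $\Lambda\ge1$ and rational polynomials $g_0,\dots,g_m$ of degree at most two in $O(s)$ variables $v$, with $m=O(s)$ and $g_j(0)=0$ for all $j$, having the following properties. Write $Z=\{v:g_1(v)=\dots=g_m(v)=0\}$.*

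*(i) For each $v$ in the unit ball, there is $\lambda\in\mathbb R^m$ with $\|\lambda\|\le\Lambda$ and $g_0(v)+\sum_j\lambda_jg_j(v)\ge0$.*

*(ii) If $\mathcal P$ has a strategy, there are polynomials $\lambda_j,\pi_l,\phi_l$ such that*

$$
g_0+\sum_j\lambda_jg_j=\sum_l\pi_l\phi_l^2,
$$

*where $\|\lambda\|\le\Lambda$ and all $\pi_l>0$ on the unit ball.*

*(iii) Suppose a polynomial $\sigma$ of degree at most $D$ is nonnegative near $0$ in the ambient space. Suppose also that $ug_0=\sigma$ on $Z$ near $0$, for a polynomial $u$ with $u(0)>0$. Then $\mathcal P$ has a chain whose labels have entries at most $6D+5$.*

*Proof* We first modify $\mathcal P$ so that (4) is always solvable pointwise. Add two counters, numbered $1$ and $2$, and a new start state with three options:

- go to the old start state;
- add $1$ to counter $1$, then subtract $1$ from counter $2$ in a second move, and enter an idle loop;
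- do the same with the two counters exchanged.

No chain can use the last two options, because the counter to be decreased is still zero. The new program therefore simulates $\mathcal P$.

On the other hand, if $|t_1|\le|t_2|$, then (4) holds with $u=1$, with $h_i=1$ on the three moves of the second option, and with all other unknowns zero. If $|t_2|\le|t_1|$, use the third option. Thus (4) has a $0$–$1$ solution with $u=1$ at every $t$.

Introduce a vector of variables $\xi$, and variables $a_i,b_i$ for each unknown of (4). Put

$$
g_0=\xi^TG_0\xi+\sum_i(a_i^2+b_i^2),\qquad
\tilde g_i=\xi^TG_i(t)\xi+a_ib_i.
$$

Then

$$
g_0+\sum_ih_i\tilde g_i
=\xi^T\Big(G_0+\sum_ih_iG_i\Big)\xi
+\sum_i\Big[\big(a_i+\tfrac12h_ib_i\big)^2+\big(1-\tfrac14h_i^2\big)b_i^2\Big]. \tag{6}
$$

The pointwise solutions make (6) nonnegative. For the polynomials of Lemma 2.5(i) and $\|t\|\le1/2$, we have

$$
0\le h_i\le\prod_l(1-t_l^2)^{-1}\le(1-\|t\|^2)^{-1}\le4/3.
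$$

Hence (6) has the form required in (ii) on the ball of radius $1/2$.

Each $\tilde g_i$ has $O(1)$ monomials, of degree at most $12$. For each monomial of degree above two, introduce variables for its successive partial products, each defined by one quadratic equation. Replace the monomial by the last of these variables. Let $g_1,\dots,g_m$ consist of the modified $\tilde g_i$ and the defining equations.

Every $\tilde g_i$ is an explicit combination of $O(1)$ of the $g_j$, with multipliers of bounded degree and coefficient sum $O(K)$. Substituting these combinations into (6) gives (i) and (ii) on the ball of radius $1/2$, with a computable $\Lambda$ that is polynomial in $s$. Rescaling all variables by $2$ gives the unit ball and does not affect (iii).

To prove (iii), substitute for the auxiliary variables the monomials they represent. Then $\sigma$ has degree at most $12D$ and is still nonnegative near $0$. For fixed small $t$, the equations $\tilde g_i=0$ define a cone $Z_t$ in the variables $(\xi,a,b)$.

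Since $\sigma(t,0)=0$, the part of $\sigma$ that is linear in $(\xi,a,b)$ vanishes, and its quadratic part $\sigma_2$ is positive semidefinite. Comparing second-order terms along the rays of $Z_t$ gives $\sigma_2=u(t,0)g_0$ on $Z_t$.

Let $h_i(t)$ be the coefficient of $a_ib_i$ in $\sigma_2$. The quadratic form

$$
R=\sigma_2-u(t,0)g_0-\sum_ih_i(t)\tilde g_i
$$

vanishes on $Z_t$ and has no terms $a_ib_i$. Substitute $b_i=-\xi^TG_i(t)\xi/a_i$. The monomials

$$
1,\quad a_i,\quad b_i,\quad a_ia_j,\quad b_ib_j,\quad a_ib_j\ (i\ne j)
$$

become distinct Laurent monomials in $a$, multiplied by nonzero polynomials in $\xi$. It follows that $R=0$.

Setting $a=b=0$ now shows that $u(t,0)$ and the $h_i$ satisfy (4) near $0$. Lemma 2.5(ii) completes the proof. □

### 2.4 Proof of the main theorem

Exactness is a statement about values, whereas Proposition 2.6(iii) requires an identity. A standard closure argument connects the two; compare [2, 27].

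**Lemma 2.7** *In (1), suppose that $0$ is a minimizer of the original problem, that $f(0)=0$, and that all weights are positive at $0$. If the relaxation of degree $D$ is exact, then, on the solution set of the equations near $0$, the polynomial $f$ agrees with a sum of terms $\gamma\phi^2$ of degree at most $D$.*

*Proof* Let $C_D$ be the convex cone generated by the polynomials $\gamma\phi^2$ and $\phi g_j$ occurring in (1). For $L\in C_D^*$, adding evaluation at $0$ and normalizing gives a feasible functional. Exactness implies $L(f)\ge0$. Hence $f$ lies in the closure of $C_D$.

Let $Z_0$ be the solution set of the equations in a small ball on which the weights of degree at most $D$ are positive. For each weight, choose a basis for the restrictions to $Z_0$ of the admissible $\phi$. The restriction of $C_D$ to $Z_0$ is then a linear image of a product of positive semidefinite cones. No nonzero tuple of positive semidefinite matrices maps to zero, so the image is closed. It therefore contains $f|_{Z_0}$. □

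Given a program with small moves, let $g_0,\dots,g_m$ be the polynomials of Proposition 2.6, in $n-1$ variables. Define an instance of (Q) by

$$
f_j(x)=g_j(v),\qquad v_i=x_i-1/n\quad(i<n). \tag{7}
$$

This maps the simplex onto a neighborhood of $0$ inside the unit ball. By Proposition 2.6(i), the optimal value is $0$, attained at the barycenter.

If the program has a strategy, then Proposition 2.6(ii) and Putinar's theorem, applied to the $\pi_l$, show that some $(Q_r)$ is exact. Conversely, if $(Q_r)$ is exact, then Lemma 2.7 and Proposition 2.6(iii) give a chain whose labels have entries at most $6(r+2)+5$.

Now take the one-counter program that adds $B=\operatorname{tow}(k+3)$, subtracts $B$, and enters an idle loop. It has a strategy, and every chain has a label at least $B$. By Proposition 2.2, it is simulated by a program $\mathcal P_k$ of size $O(k)$ with small moves.

For $\mathcal P_k$, the hypothesis of Proposition 2.6(iii) forces $6D+5\ge\operatorname{tow}(k+3)$, and hence

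$$
D>2\operatorname{tow}(k)+4. \tag{8}
$$

This proves items (i) and (ii) of Theorem 2.1. For item (iii), the multipliers exist by Proposition 2.6(ii). Given any such multipliers, apply (8) to $\sigma=f_0+\sum_j\lambda_jf_j$, written in the variables $v$. □

If $L$ in (1) is required to be a measure on the simplex, then degree four already gives the correct value, because $L(f_j^2)=0$. Item (iii) concerns the dual of this completely positive formulation. The dual attains its optimum at some degree, but only beyond $\operatorname{tow}(k)$.

## 3 Removing the equations and passing to forms

### 3.1 Quartic objectives over a ball, cube or simplex

The feasible set in Theorem 2.1 is singular at the barycenter. The same growth occurs over the simplest feasible sets.

**Theorem 3.1** *Fix the unit ball, the unit cube or the standard simplex, with its usual description. For every $k\ge1$, there is a quartic polynomial in $O(k)$ variables, with rational coefficients computable in time polynomial in $k$, for which both Lasserre's and Schmüdgen's hierarchies are exact at a finite degree. Neither is exact at any degree $D\le\operatorname{tow}(k)$.*

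*Proof* With the data of Proposition 2.6 and one new variable $\eta$, define

$$
F(v,\eta)=\eta^2g_0+\Lambda\Big(\eta^4+\sum_{j=1}^mg_j^2\Big). \tag{9}
$$

For any $\lambda$,

$$
F=\eta^2\Big(g_0+\sum_j\lambda_jg_j\Big)
+\Lambda\sum_j\Big(g_j-\frac{\lambda_j\eta^2}{2\Lambda}\Big)^2
+\eta^4\Big(\Lambda-\frac{\|\lambda\|^2}{4\Lambda}\Big). \tag{10}
$$

Choose rational affine coordinates $(v,\eta)$ in which the feasible set is a neighborhood of $0$ inside the unit ball. By Proposition 2.6(i) and (10), the minimum of $F$ is $F(0)=0$. If the program has a strategy, then Proposition 2.6(ii), (10) and Putinar's theorem show that both hierarchies are exact at a finite degree.

Conversely, suppose that near $0$

$$
uF=\sum_l\gamma_l\phi_l^2,\qquad u(0)>0,\quad\gamma_l(0)>0,\quad\deg(\gamma_l\phi_l^2)\le D. \tag{11}
$$

By Lemma 2.7, exactness at degree $D$ gives such an identity with $u=1$. For $v\in Z$ near $0$, we have $F(v,0)=0$, so all $\phi_l(v,0)$ vanish. Comparing coefficients of $\eta^2$ gives

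$$
u(v,0)g_0(v)=\sum_l\gamma_l(v,0)\big(\partial_\eta\phi_l(v,0)\big)^2\qquad\text{on }Z\text{ near }0.
$$

The right side has degree at most $D$ and is nonnegative near $0$ in the ambient space. Thus (11) implies the hypothesis of Proposition 2.6(iii). For $\mathcal P_k$, inequality (8) follows. □

### 3.2 Positive definite denominators

Parrilo's cones are modeled on Reznick's theorem [25] that a positive definite form becomes a sum of squares after multiplication by a power of $\|x\|^2$. For a form with zeros, the required power can be finite but nonelementary. No other positive definite multiplier avoids this.

**Theorem 3.2** *For every $k\ge1$, there is a nonnegative quartic form $H$ in $O(k)$ variables, with rational coefficients computable in time polynomial in $k$, such that:*

*(i) $\|x\|^{2r}H$ is a sum of squares for some $r$;*

*(ii) $uH$ is not a sum of squares for any positive definite form $u$ of degree at most $2\operatorname{tow}(k)$.*

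*Proof* Write $g_j=g_j^{(2)}+g_j^{(1)}$ as the sum of its quadratic and linear parts. In the variables $x=(v_0,v,\eta,\rho)$, put

$$
\bar g_j=g_j^{(2)}+v_0g_j^{(1)},\qquad \bar g_*=v_0^2-\|v\|^2-\eta^2-\rho^2.
$$

On the sphere $S=\{x:\|x\|^2=2\}$, we have $\|v_0v\|\le1$ and $\bar g_*=2(v_0^2-1)$. Consequently, on $S$,

$$
g_0(v_0v)+\sum_j\lambda_jg_j(v_0v)=\bar g_0+\sum_j\lambda_j\bar g_j+\lambda_*\bar g_*,
\qquad
\lambda_*=\tfrac12\Big(g_0^{(2)}(v)+\sum_j\lambda_jg_j^{(2)}(v)\Big).
$$

From the coefficients, compute an integer $\Lambda'$ that bounds $\|(\lambda,\lambda_*)\|$ on $S$ whenever $\|\lambda\|\le\Lambda$. Define

$$
H=\eta^2\bar g_0+\Lambda'\Big(\eta^4+\bar g_*^2+\sum_{j=1}^m\bar g_j^2\Big). \tag{12}
$$

Complete squares as in (10), using the multipliers of Proposition 2.6 at the point $v_0v$. This shows that $H\ge0$ on $S$, and hence everywhere.

If the program has a strategy, the same identity and Putinar's theorem give $H=\sum_l\phi_l^2$ on $S$. Since $H$ is even, we may replace each $\phi_l^2$ by the sum of the squares of its even and odd parts. Homogenizing with powers of $\|x\|^2/2$ proves (i).

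Conversely, suppose $uH=\sum_l\phi_l^2$, where $u$ is positive definite of degree $2r$. Set $v_0=1$ and $\rho=\pm\sqrt{1-\|v\|^2-\eta^2}$. Then $H$ becomes the polynomial $F$ of (9), with $\Lambda'$ in place of $\Lambda$. Write $\phi_l=\phi_l'+\rho\phi_l''$, with $\phi_l',\phi_l''$ polynomials in $(v,\eta)$. Averaging over the two signs gives

$$
\bar uF=\sum_l(\phi_l')^2+(1-\|v\|^2-\eta^2)\sum_l(\phi_l'')^2,
$$

where $\bar u$ is a polynomial with $\bar u(0)>0$. This is (11) with $D=2r+4$, and the argument following (11) does not depend on the value of $\Lambda$. For $\mathcal P_k$, inequality (8) gives $r>\operatorname{tow}(k)$. □

## 4 Earlier work and comparison

### 4.1 Quadratic constraints

Burer and Dong [5] represent quadratically constrained programs using generalized completely positive cones. Peña, Vera and Zuluaga [21] use completely positive tensors for polynomial programs. These works establish exact reformulations. Theorem 2.1 concerns the degree needed to turn such a reformulation into an exact semidefinite program or an attained dual certificate.

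### 4.2 Bounds on the level

For pure binary problems, a level linear in the number of variables suffices [12]. De Klerk and Pasechnik [7] bound the level needed to find the stability number after rounding; see [1, 31] for exact certificates in that case. Nie [19] proves finite convergence under standard optimality conditions, and [33] gives quantitative bounds involving local and global parameters of the instance. For strictly positive polynomials, explicit degree bounds are given in [25, 30].

In the other direction, Stengle [32] gives a Schmüdgen degree lower bound of order $\varepsilon^{-1/2}$ in the positivity margin $\varepsilon$. Reznick [26], Scheiderer [27], Dickinson et al. [8], and Henrion, Le Franc and Magron [10] exclude bounds that are uniform in the coefficients. Grigoriev and Vorobjov [9] prove an exponential degree lower bound for Positivstellensatz refutations. Vargas [34] proves that deciding finite convergence of Lasserre's hierarchy is NP-hard, already for standard quadratic programs. None of these results excludes an elementary bound in the input length.

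Lombardi, Perrucci and Roy [16] show that every nonnegative polynomial is a sum of squares of rational functions, with degrees bounded by a tower of five exponentials in its degree and number of variables. Their theorem applies to the forms of Theorem 3.2. For large $k$, every representation within their bound must therefore have a common denominator with a nontrivial real zero, although a positive definite denominator exists. This differs from the phenomenon of *bad points* [3], at which denominators of every degree must vanish.

### 4.3 Sources of the method

Encoding counters as exponents goes back to the work of Mayr and Meyer [17] on ideal membership. Complementary counters, and zero tests performed by subtracting and restoring a large number, come from Lipton [15]. Lazić and Schmitz [14] obtain nonelementary bounds for counter systems in which branches divide the counters between them. Lemma 2.3 is related in spirit, although our branches average the counters. The doubling of exponents by $2\times2$ semidefinite blocks is the mechanism of Khachiyan's example; see [23]. Newton polytopes are a classical tool for sums of squares [24].

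The additional difficulty here is that inequalities between polynomials control only convex hulls of exponents. Counter configurations can therefore be averaged at every step. Lemma 2.4 overcomes this by placing the legal configurations on a parabola and charging each bet its variance.

## 5 Computational consequences

A problem is *TOWER-hard* if every problem decidable in time $\operatorname{tow}(E(N))$, where $N$ is the input length and $E$ is elementary, reduces to it in elementary time [29]. By the time hierarchy theorem, such a problem has no elementary-time algorithm.

**Theorem 5.1** *Each of the following problems, with rational data, is TOWER-hard:*

*(i) deciding whether some $(Q_r)$ is exact for a given instance of (Q);*

*(ii) deciding whether Lasserre's hierarchy, or Schmüdgen's hierarchy, is exact at some degree for a given quartic over the ball, the cube or the simplex;*

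*(iii) deciding whether $\|x\|^{2r}H$ is a sum of squares for some $r$, for a given quartic form $H$.*

*This remains true if the optimal value in (i) and (ii) is promised to be zero, with a minimizer supplied, and if $H$ is promised to be nonnegative.*

*Proof* Given a deterministic two-counter machine and $k$ in unary, consider whether the machine, started with zero counters, halts within $B=\operatorname{tow}(k)$ steps. This problem is TOWER-hard, since such machines simulate Turing machines with elementary overhead [18, 29].

Build a register program of range $B$, with two registers for the machine and a third as a clock. It opens the registers and follows the machine, incrementing the clock before each step. When the machine halts, the program empties the registers in three successive decrement loops, closes them, and enters an idle loop. This program is orderly.

If the machine halts within $B$ steps, its computation gives a strategy. Otherwise, execution reaches a state with no available instruction, so there is no chain.

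Apply Lemma 2.4, Proposition 2.2 and Proposition 2.6, and form the instances (7), (9) and (12). This takes polynomial time. The promises hold by Proposition 2.6(i). The proofs in Sects. 2.4 and 3 show that a strategy gives a positive answer to each question, and that a positive answer gives a chain. Each answer is therefore positive exactly when the machine halts within $B$ steps. □

The optimization problems themselves can be solved in elementary time by quantifier elimination [13]. Deciding whether the hierarchy will ever solve an instance exactly is thus harder, in the worst case, than solving that instance. No unproved complexity assumption is needed for this conclusion.

## 6 Conclusion

With general quadratic equations or a quartic objective, finite convergence of the standard hierarchies carries no elementary bound on the level. Several questions remain.

- Is the first exact level of $(Q_r)$, when it exists, bounded by a tower whose height is polynomial in the input length? We have not proved a matching upper bound.
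- Does nonelementary growth occur with a fixed number of quadratic equations?
- Does it occur for a cubic objective over the simplex?
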